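# The complexity of adjustable robust storage loading with payload constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study stacks of items with interval weights, where an item may carry $a$ times its own weight and each stack may be reordered once the weights are known. We ask how hard it is to find the weights for which the best order of a stack has the largest payload violation. This objective is neither convex nor concave, and its maximum need not occur at a vertex of the uncertainty set. For transitive stacking constraints we nevertheless compute it in $\mathcal O(b^6)$ operations for stacks of height $b$ and every $a>0$. For transitive constraints and fixed $a$, we also give an explicit compact formulation of the two-stage loading problem, which uses at most $2n+1$ scenarios for $n$ items if $a\le1$. For arbitrary stacking constraints, with $a$ part of the input, evaluating one stack is $\Pi_2^p$-complete and the two-stage problem is $\Sigma_3^p$-complete. Finally, with $a$ part of the input, the strictly robust problem is NP-hard for one stack without stacking constraints, where the adjustable problem is polynomial.

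*Keywords:* storage loading; payload restrictions; adjustable robustness; dynamic programming; polynomial hierarchy

## 1. Introduction

Space in container terminals and on ships is often reserved before the weights of the items are known. The order within a reserved stack can be settled later, when the items have been weighed. To judge a reservation, a planner must therefore know how bad a stack can be after it has been arranged in the best possible way. A survey of stacking problems is given in [9], their deterministic complexity is studied in [1], and uncertain data of later arrivals are treated in [2].

Goerigk, Knust and Le [6] introduced a model for this situation. It combines a matrix of stacking constraints with payload constraints, under which an item should carry at most $a$ times its own weight. For a fixed order and interval weights, they showed that $\mathcal O(b^{2\lceil a\rceil-1})$ scenarios suffice to evaluate a stack of height $b$. This yields a compact mixed-integer program (MIP) for strict robustness when $a$ is fixed. In their adjustable model, even a single stack is evaluated by solving two MIPs alternately. This loop runs inside their exact algorithm and their improvement heuristics, and they report that it limits the heuristics as $b$ grows. To our knowledge, the complexity of this evaluation has not been studied.

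The general theory of two-stage robust optimization does not settle the matter. Problems with discrete recourse are often $\Sigma_3^p$-hard [7, 8, 11], but these results concern general integer programs or other uncertainty models. The argument for membership in NP given in [7] requires a cost that is concave in the uncertain data. The payload violation is convex in the weights.

In this paper, we show that the answer depends on the transitivity of the stacking constraints. Constraints caused by lengths or departure times are transitive, while those caused by materials need not be. Table 1 lists the results.

| Stacking constraints | Worst case of one adjustable stack | Adjustable loading problem |
|---|---|---|
| transitive | $\mathcal O(b^6)$ operations for every $a$ | NP-complete; explicit compact MIP for fixed $a$ |
| arbitrary, $a$ part of the input | $\Pi_2^p$-complete | $\Sigma_3^p$-complete, even for two stacks |

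Table 1: Complexity under interval uncertainty. Completeness refers to the decision versions.

The main step is an uncrossing property of worst-case scenarios (Theorem 3(c)). It rests on an inequality that is false for general weights but holds at a suitably chosen maximizer. Several other ingredients are known. Sorting by weight is a case of Emmons' rule for total tardiness [3]. Counting tardy jobs in a dynamic program is used for fixed sequences under budgeted uncertainty in [10]. Splitting a family of intervals at a point is the recursion used for clique partitioning in [5]. The perturbation in Theorem 3(b) adapts the proof of Theorem 3 in [6].

Section 2 states the model, and Section 3 shows that strict robustness is hard for one stack. Sections 4 and 5 treat adjustable robustness with transitive and arbitrary stacking constraints, respectively. Section 6 concludes.

## 2. Problem formulation

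### 2.1. Nominal problem

We use the model of [6]. The items $I=\{1,\dots,n\}$ are to be placed in stacks $Q=\{1,\dots,m\}$, each holding at most $b$ items. Item $i$ may lie directly on item $j$ if and only if $s_{ij}=1$. We set $s_{ii}=1$, and call the constraints *transitive* if $s_{ij}=s_{jh}=1$ implies $s_{ih}=1$.

Orders are always listed **from top to bottom**. For $C\subseteq I$, let $\mathcal P(C)$ be the set of orders of $C$ that respect the stacking constraints. We call $C$ *stackable* if $\mathcal P(C)\neq\emptyset$.

Given an order $\pi$ of $C$ and weights $w\ge0$, the *load* $\lambda_i$ of item $i$ is the total weight above it. For a payload factor $a>0$, the *capacity* of $i$ is $aw_i$, and $i$ is *overloaded* if $\lambda_i>aw_i$. With $[x]_+=\max\{x,0\}$, the total payload violation is
$$v(\pi,w)=\sum_{i\in C}[\lambda_i-aw_i]_+ .$$

Suppose that the items of a set $\Omega\subseteq C$ are *marked*. Let $k_i$ be the number of marked items below $i$, and let $\chi_i\in\{0,1\}$ indicate whether $i$ is marked. Then
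$$v(\pi,w)=\max_{\Omega\subseteq C}\ell(\pi,\Omega,w),\qquad 
\ell(\pi,\Omega,w):=\sum_{i\in\Omega}(\lambda_i-aw_i)=\sum_{i\in C}w_i(k_i-a\chi_i).\tag{1}$$
In particular, $v(\pi,\cdot)$ is convex.

### 2.2. Uncertainties

The weights range over $\mathcal U^I=\prod_{i\in I}[\underline w_i,\overline w_i]$, where $0\le\underline w_i\le\overline w_i$. All data are rational. In the strictly robust problem (SRI), the stacks and their orders are fixed in advance, and the worst-case total violation is minimized.

In the adjustable problem (ARI), only the assignment to stacks is fixed in advance. For a stackable set $C$, define
$$F_C(w)=\min_{\pi\in\mathcal P(C)}v(\pi,w),\qquad v(C)=\max_{w\in\mathcal U^I}F_C(w).$$
Since $\mathcal U^I$ is a product, (ARI) asks for a partition of $I$ into at most $m$ stackable sets $C_q$, each of size at most $b$, that minimizes $\sum_q v(C_q)$. The decision versions ask whether the respective value is at most a given number $\eta$.

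As an example, take $a=1$, no stacking constraints, two items of weight 2, and one item of weight $x\in[0,6]$. Then $F_C$ equals $x$ on $[0,2]$, equals $4-x$ on $[2,4]$, and vanishes on $[4,6]$. It is neither convex nor concave. Both vertices of the uncertainty set give violation 0, whereas $v(C)=2$.

## 3. Strict robustness

We begin with the simplest layout, a single stack in which all orders are allowed. Corollary 6 will show that (ARI) is polynomial in this case.

**Theorem 1.** *If $a$ is part of the input, (SRI) is NP-hard even for $m=1$ and $s_{ij}=1$ for all $i,j$.*

**Proof:** We reduce from Partition [4]. Let $c_1,\dots,c_N$ be positive integers with sum $2T$, and write $c(A)=\sum_{i\in A}c_i$. Put
$$M=2NT+1,\quad \eta=MT+2NT,\quad G=\eta-T,\quad H=2\eta,\quad a=G+H.$$
There are items $i=1,\dots,N$ with intervals $[1-Mc_i/a,\ c_i]$, an item $g$ with interval $[0,G]$, and an item $h$ with interval $[0,H]$. Let $b=N+2$. The capacity of item $i$ is at least $a-Mc_i\ge G+2T$.

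Suppose that $c(A)=c(\bar A)=T$, where $\bar A=\{1,\dots,N\}\setminus A$. Use the order $g,A,h,\bar A$. By convexity it suffices to consider $w_h\in\{0,H\}$. If $w_h=0$, only $h$ can be overloaded, by at most $G+T=\eta$. If $w_h=H$, only items $i\in\bar A$ can be overloaded, each by at most $Mc_i+2T$. The total is again at most $\eta$.

Conversely, take an order with worst-case violation at most $\eta$. Item $g$ lies above $h$, since otherwise $w_g=0$ and $w_h=H$ give a violation of at least $H>\eta$. Let $A$ contain the numbered items above $h$. With $w_h=0$ and all other weights maximal, we get $G+c(A)\le\eta$, so $c(A)\le T$. With $w_g=G$, $w_h=H$ and all other weights minimal, we get $Mc(\bar A)\le\eta<M(T+1)$. Hence $c(\bar A)\le T$, and $A$ solves Partition. □

## 4. Adjustable robustness with transitive stacking constraints

Throughout this section the stacking constraints are transitive. The relation $s_{ij}=s_{ji}=1$ is then an equivalence relation, and we call its equivalence classes simply *classes*. If stacking is governed by departure times, for example, a class consists of the items that leave together.

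### 4.1. Worst-case scenarios

A feasible order is *sorted* for $w$ if, within each class, the weights do not decrease from top to bottom.

**Lemma 2.** *A set $C$ is stackable if and only if $s_{ij}+s_{ji}\ge1$ for all $i,j\in C$. In that case, the feasible orders list the classes of $C$ one after another in a unique sequence, with an arbitrary order inside each class. Every sorted order attains $F_C(w)$.*

**Proof:** By transitivity, an order is feasible if and only if $s_{ij}=1$ whenever $i$ lies anywhere above $j$. This gives the first two claims.

Suppose that an item of weight $t$ and load $\lambda$ lies directly on an item of the same class with weight $s<t$. Exchanging them changes no other load. Since $[x+t]_+-[x]_+$ is nondecreasing in $x$,
$$[\lambda-as]_++[\lambda+s-at]_+\le[\lambda-as]_++[\lambda+t-at]_+\le[\lambda-at]_++[\lambda+t-as]_+.$$
Thus the exchange does not increase the violation, and some sorted order is optimal. All sorted orders have the same sequence of weights. □

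Fix a stackable set $C$, and consider only the weights of its items. Since $F_C$ is continuous, it has a maximizer whose total weight is largest among all maximizers. We call such a maximizer a *heaviest worst case*.

A *plateau* of a scenario $w$ is a maximal set of items of $C$ with the same class and the same weight. It is *lowered* if one of its items has $w_i<\overline w_i$. Two items $i,j$ of the same class *cross* if
$$\underline w_j\le w_i<w_j\le\overline w_i,$$
that is, if their weights differ and each could take the weight of the other.

**Theorem 3.** *Let the stacking constraints be transitive, and let $w$ be a heaviest worst case for a stackable set $C$, arranged in a sorted order.*

*(a) The weight of each plateau is an endpoint of the interval of one of its items.*

*(b) The bottom item of a lowered plateau is overloaded, and fewer than $a$ items below this plateau are overloaded. In particular, there are at most $\lceil a\rceil$ lowered plateaus.*

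*(c) No two items of $C$ cross.*

**Proof:** We use the following observation twice. If $w^-$ and $w^+$ are admissible scenarios with
$$F_C(w^-)+F_C(w^+)\ge2F_C(w),\tag{2}$$
then both are maximizers. Hence $w^+$ cannot have larger total weight than $w$.

(a) Otherwise, the common weight of the plateau can be lowered and raised by a small $\varepsilon>0$, giving $w^-$ and $w^+$. The order remains sorted for both. Convexity of $v(\pi,\cdot)$ yields (2), a contradiction.

(b) Let $i$ be an item of the plateau with $w_i<\overline w_i$. We may place it at the bottom of the plateau. Let $k$ be the number of overloaded items below it.

Raise $w_i$ by a small $\varepsilon>0$. The order remains sorted, and the other items together gain at least $k\varepsilon$ in violation. The violation of $i$ decreases by at most $a\varepsilon$, and it does not decrease at all unless $i$ is overloaded. By the choice of $w$, the total violation must strictly decrease. Therefore $i$ is overloaded and $k<a$.

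If there are $r$ lowered plateaus, at least $r-1$ overloaded items lie below the topmost one. Thus $r-1<a$, which gives $r\le\lceil a\rceil$.

(c) Suppose that $i$ and $j$ cross, with $s=w_i<w_j=t$. Obtain $w^-$ by setting $w_j=s$, and $w^+$ by setting $w_i=t$. Both scenarios are admissible.

Sort $w$ with $i$ at the bottom of its plateau and $j$ at the top of its plateau. Let $Z$ be the sequence of items between them. The following orders, which agree in the omitted positions, are sorted:
$$w:\ (\dots,i,Z,j,\dots),\qquad w^-:\ (\dots,i,j,Z,\dots),\qquad w^+:\ (\dots,Z,i,j,\dots).$$

Consider an item other than $i$ and $j$. Its weight is the same in all three scenarios. Its load under $w$ is the mean of its loads under $w^-$ and $w^+$. Indeed, the two changes of load are $0$ above the displayed part, $\pm s$ in $Z$, and $\mp(t-s)$ below it. By convexity of $[\cdot]_+$, this item's contribution satisfies (2).

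It remains to treat $i$ and $j$ together. Let $\lambda$ be the load of $i$ under $w$, let $\mu$ be the total weight of $Z$, and put $y=\lambda+\mu-at$. Since $w_i<w_j\le\overline w_i$, the plateau of $i$ is lowered, so (b) gives $\lambda>as$. The joint violation of $i$ and $j$ is therefore
$$\begin{aligned}
w:&\quad (\lambda-as)+[y+s]_+,\\
w^-:&\quad 2(\lambda-as)+s,\\
w^+:&\quad [y]_++[y+t]_+.
\end{aligned}$$
The sum of the last two expressions minus twice the first is
$$\bigl(s+[y]_+-[y+s]_+\bigr)+\bigl([y+t]_+-[y+s]_+\bigr)\ge0.$$
Hence (2) holds, although $w^+$ is heavier than $w$. This is a contradiction. □

### 4.2. Exact algorithm

We now turn Theorem 3 into a recursion. Fix a class $B$ of $C$. Let $e_1<\dots<e_\rho$ be the distinct endpoints of its intervals, so that $\rho\le2|B|$, and put $e_0=-\infty$ and $e_{\rho+1}=\infty$. For $0\le\alpha<\beta\le\rho+1$ and $\alpha<\gamma<\beta$, define
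$$J_{\alpha\beta}=\{i\in B: e_\alpha<\underline w_i,\ \overline w_i<e_\beta\},\qquad
K_{\alpha\beta\gamma}=\{i\in J_{\alpha\beta}:\underline w_i\le e_\gamma\le\overline w_i\}.$$
The set $J_{\alpha\beta}$ is the disjoint union of $J_{\alpha\gamma}$, $K_{\alpha\beta\gamma}$ and $J_{\gamma\beta}$.

We define *nested* weights on $J_{\alpha\beta}$ recursively. If $J_{\alpha\beta}$ is empty, the empty assignment is nested. Otherwise, weights are nested if there is a $\gamma$ with $K_{\alpha\beta\gamma}\ne\emptyset$ such that all items of $K_{\alpha\beta\gamma}$ have weight $e_\gamma$ and the weights on $J_{\alpha\gamma}$ and $J_{\gamma\beta}$ are nested. Nested weights always lie in the given intervals.

**Lemma 4.** *A heaviest worst case $w$ is nested on every set $J_{\alpha\beta}$.*

**Proof:** We use induction on $\beta-\alpha$ and may assume that $J=J_{\alpha\beta}$ is nonempty. Call a value $t$ *covered* if some $i\in J$ satisfies $w_i<t\le\overline w_i$. The smallest weight occurring in $J$ is not covered. Let $t$ be the largest weight occurring in $J$ that is not covered. By Theorem 3(a), $t=e_\gamma$ for some $\alpha<\gamma<\beta$, and $K_{\alpha\beta\gamma}\ne\emptyset$.

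Suppose that some $j\in K_{\alpha\beta\gamma}$ has $w_j\ne t$. Then $w_j>t$, since otherwise $j$ would cover $t$. By the choice of $t$, there is an $i\in J$ with $w_i<w_j\le\overline w_i$. As $i$ does not cover $t$, we have $w_i\ge t\ge\underline w_j$. Thus $i$ and $j$ cross, contrary to Theorem 3(c).

So all items of $K_{\alpha\beta\gamma}$ have weight $e_\gamma$. The induction hypothesis applies to $J_{\alpha\gamma}$ and $J_{\gamma\beta}$. □

The three parts of $J_{\alpha\beta}$ still interact, because lighter items load heavier ones. Formula (1) reduces this interaction to a count. Define the *share* of a consecutive segment of the stack as the sum of $w_i(k_i-a\chi_i)$ over its items. The share depends on the rest of the stack only through the number $k$ of marks below the segment.

Consider a segment of $c$ items of weight $t$, with $k$ marks below it and $d$ marks inside it. Its share is largest when the lowest $d$ items are marked. It then equals
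$$t\bigl(ck+(c-1)+\dots+(c-d)-ad\bigr).$$
We collect these values in a matrix with indices $k,k'\in\{0,\dots,|C|\}$. Writing $d=k'-k$, let
$$R_{c,t}(k,k')=\begin{cases}t\bigl(ck'-ad-\tfrac{d(d+1)}2\bigr),&0\le d\le c,\\-\infty,&\text{otherwise.}\end{cases}$$
Matrices are multiplied by the rule
$$(A\otimes A')(k,k'')=\max_{k'}\{A(k,k')+A'(k',k'')\}.$$
The identity matrix $E$ has $0$ on the diagonal and $-\infty$ elsewhere. Maxima of matrices are taken entrywise.

**Algorithm 1** Worst case of an adjustable stack

**Require:** A stackable set $C$ with transitive stacking constraints.

1. Set $D\leftarrow E$.
2. For each class $B$ of $C$, from the bottom class to the top class:
   - For all $0\le\alpha<\beta\le\rho+1$, in increasing order of $\beta-\alpha$, set $D_{\alpha\beta}\leftarrow E$ if $J_{\alpha\beta}=\emptyset$. Otherwise set
   $$D_{\alpha\beta}\leftarrow\max_{\gamma:\,K_{\alpha\beta\gamma}\ne\emptyset}\ D_{\gamma\beta}\otimes R_{|K_{\alpha\beta\gamma}|,\,e_\gamma}\otimes D_{\alpha\gamma}.\tag{3}$$
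   - Set $D\leftarrow D\otimes D_{0,\rho+1}$.
3. Return $\max_k D(0,k)$.

**Theorem 5.** *For transitive stacking constraints and any $a>0$, Algorithm 1 computes $v(C)$ for a stackable set $C$ in $\mathcal O(|C|^6)$ arithmetic operations on numbers of polynomial length. A worst-case scenario can be recovered within the same bound.*

**Proof:** We claim that $D_{\alpha\beta}(k,k')$ is the largest share of a segment formed by $J_{\alpha\beta}$, taken over all nested weights, sorted arrangements and choices of $k'-k$ marks, when $k$ marks lie below the segment. The value is $-\infty$ if no such choice exists.

The claim is clear for the empty set. Otherwise, fix $\gamma$. All weights in $J_{\alpha\gamma}$ are smaller than $e_\gamma$, and all weights in $J_{\gamma\beta}$ are larger. Read from the bottom, a sorted arrangement therefore consists of $J_{\gamma\beta}$, then $K_{\alpha\beta\gamma}$, then $J_{\alpha\gamma}$. Once the numbers of marks in the three parts are fixed, their weights and marks can be chosen independently, and their shares add up. This is recursion (3), so the claim follows by induction.

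The same argument applies to the concatenation of the classes. By (1) and Lemma 2, the algorithm thus returns the maximum of $F_C(w)$ over all scenarios that are nested on each class. These scenarios are admissible, and by Lemma 4 they include a maximizer. The returned value is therefore $v(C)$.

A class $B$ has $\mathcal O(|B|^3)$ triples $(\alpha,\beta,\gamma)$, and each matrix product takes $\mathcal O(|C|^3)$ operations. Summing over the classes gives the bound. Every finite entry is a sum of at most $|C|$ terms $w_i(k_i-a\chi_i)$ in which $w_i$ is an interval endpoint, so it has polynomial length. Backtracking yields the weights. □

**Corollary 6.** *For transitive stacking constraints, the decision version of (ARI) is NP-complete, even if $a$ is part of the input. For $m=1$, it is solvable in polynomial time.*

**Proof:** Lemma 2 and Theorem 5 allow any assignment to be checked and evaluated in polynomial time. For $m=1$ there is only one assignment. With all weights equal to zero, (ARI) contains the problem of finding a feasible stacking, which is NP-complete for $b=3$ and transitive constraints [1]. □

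### 4.3. A compact formulation

For fixed $a$, Theorem 3 also gives a short list of scenarios that is valid for all assignments at once. Put $\delta=\lceil a\rceil$.

A *rule* is a triple $(B,t,\tau)$. Here $B$ is a class of $I$, $t$ is an endpoint of an interval in $B$, and $\tau$ is either an upper endpoint of an interval in $B$ or $\infty$. The rule is *finite* if $\tau<\infty$ and *open* otherwise. It *applies* to item $i$ if
$$i\in B\quad\text{and}\quad\underline w_i\le t\le\overline w_i\le\tau.$$
A list of rules defines a scenario. Each item receives the value $t$ of the first rule that applies to it, or its upper bound if no rule applies.

Let $\mathcal U^*$ contain the scenarios defined by at most $\delta-1$ finite rules, optionally followed by one open rule. There are at most $2n^2$ finite rules and $2n$ open rules, so
$$|\mathcal U^*|\le(2n+1)(2n^2+1)^{\delta-1}.$$
For $a\le1$ the description is particularly simple. Start with all weights at their upper bounds, optionally choose a class and one of its endpoints $t$, and give weight $t$ to every item of that class whose interval contains $t$.

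**Theorem 7.** *For transitive stacking constraints, $v(C)=\max_{w\in\mathcal U^*}F_C(w)$ holds for every stackable set $C\subseteq I$.*

**Proof:** Since $\mathcal U^*\subseteq\mathcal U^I$, it suffices to find a maximizer in $\mathcal U^*$. Let $w$ be a heaviest worst case for $C$, with lowered plateaus $P_1,\dots,P_r$ from top to bottom. By Theorem 3(b), $r\le\delta$. Let rule $g$ consist of the class of $P_g$, its weight $t_g$, and $\tau_g=\max_{j\in P_g}\overline w_j$. This is a rule by Theorem 3(a), and it applies to every item of $P_g$.

We show that this list reproduces $w$ on $C$. If no rule applies to $i\in C$, then $i$ lies in no lowered plateau, so $w_i=\overline w_i$. Otherwise, let $g$ be the first rule that applies to $i$.

- If $w_i>t_g$, choose $j\in P_g$ with $\overline w_j=\tau_g$. Then $\underline w_i\le w_j<w_i\le\overline w_j$, so $i$ and $j$ cross, contrary to Theorem 3(c).
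- If $w_i<t_g$, then $w_i<\overline w_i$. Thus $i$ lies in a lowered plateau above $P_g$, and an earlier rule applies to it. This contradicts the choice of $g$.

Hence $w_i=t_g$, as required. This finishes the proof if $r<\delta$.

Now let $r=\delta$. At most $\delta-1$ items below $P_1$ are overloaded, and the bottom items of $P_2,\dots,P_r$ account for all of them. So no item below $P_r$ is overloaded.

Replace $\tau_r$ by $\infty$, which gives a scenario $w'\in\mathcal U^*$. Within $C$, only items of the class of $P_r$ with $w_i=\overline w_i>\tau_r\ge t_r$ are affected. They lay below $P_r$ and now receive weight $t_r$. A sorted order for $w'$ can therefore begin with the same items and weights as the one for $w$, down to the bottom of $P_r$. This part contains all of the violation under $w$, so $F_C(w')\ge F_C(w)$. □

Write $\mathcal U^*=\{w^k:k\in\mathcal N\}$. For each $k$, fix a linear order $\prec_k$ of $I$ that sorts each class by nondecreasing $w^k$ and has $j\prec_k i$ whenever $s_{ji}=1$ and $s_{ij}=0$. It induces a sorted order on every stackable set. Let $z_{iq}$ indicate that item $i$ is assigned to stack $q$, and put $M=\sum_i\overline w_i$. For transitive constraints, (ARI) is then equivalent to the following program.

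$$\begin{aligned}
\min\ &\sum_{q\in Q}v_q\\
\text{s.t. }&\sum_{q\in Q}z_{iq}=1&&\forall i\in I&&(4)\\
&\sum_{i\in I}z_{iq}\le b&&\forall q\in Q&&(5)\\
&z_{iq}+z_{jq}\le1&&\forall q\in Q,\ i,j\in I:\ s_{ij}=s_{ji}=0&&(6)\\
&\sum_{j\prec_k i}w^k_jz_{jq}-aw^k_i-M(1-z_{iq})\le v^k_{iq}&&\forall i\in I,\ q\in Q,\ k\in\mathcal N&&(7)\\
&\sum_{i\in I}v^k_{iq}\le v_q&&\forall q\in Q,\ k\in\mathcal N&&(8)\\
&z_{iq}\in\{0,1\},\quad v^k_{iq}\ge0&&\forall i\in I,\ q\in Q,\ k\in\mathcal N&&(9)
\end{aligned}$$

By Lemma 2, constraints (4)–(6) describe exactly the feasible assignments. Given an assignment with stacks $C_q$, the smallest values allowed by (7) and (9) satisfy $\sum_i v^k_{iq}=F_{C_q}(w^k)$. By Theorem 7, the smallest $v_q$ allowed by (8) is then $v(C_q)$.

The program has $nm$ binary variables, none of them for the second stage. For fixed $a$ it has $\mathcal O(mn^{2\delta})$ continuous variables and constraints, which is $\mathcal O(mn^2)$ for $a\le1$.

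## 5. Adjustable robustness with arbitrary stacking constraints

We now drop transitivity and view the stacking matrix as a digraph, with an arc $i\to j$ if $i\ne j$ and $s_{ij}=1$. Feasible orders are then directed paths. We use the textbook reduction from satisfiability to Hamiltonian paths [12] in the following form, which is proved in Appendix A.

**Lemma 8.** *Given a list of clauses, none containing complementary literals, one can construct in polynomial time a digraph $G$ with the following properties. It has a vertex $h$ without incoming arcs and a further vertex for each clause. The clause vertices are pairwise nonadjacent. After any set of clause vertices is deleted, the remaining graph has a Hamiltonian path if and only if the remaining clauses can be satisfied simultaneously.*

The reduction below forces the planner to reveal the adversary's choice. An uncertain item that is light cannot carry the load in the lower part of the stack. One that is heavy overloads another item if it is placed in the upper part.

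**Theorem 9.** *Let the stacking constraints be arbitrary and let $a$ be part of the input.*

*(a) Deciding whether $v(C)\le\eta$ for a stackable set $C$ is $\Pi_2^p$-complete.*

*(b) The decision version of (ARI) is $\Sigma_3^p$-complete, even for $m=2$.*

*Hardness holds for $\eta=0$ and polynomially bounded integer data.*

**Proof:** *Membership.* We use a standard small-witness argument (cf. [11]). Let $w^*$ maximize $F_C$. For each $\pi\in\mathcal P(C)$, choose marks $\Omega_\pi$ attaining the maximum in (1) at $w^*$. The linear program
$$\max\{\xi:\ \xi\le\ell(\pi,\Omega_\pi,w)\ \ \forall\pi\in\mathcal P(C),\ \ \underline w_i\le w_i\le\overline w_i\ \ \forall i\in C\}$$
has value $v(C)$. An optimal vertex is determined by $|C|+1$ constraints of polynomial length, so some worst-case scenario has polynomial length. Thus $v(C)\le\eta$ holds if and only if every scenario of polynomially bounded length admits a feasible order with violation at most $\eta$. This is a $\Pi_2^p$ condition. Guessing the assignment first puts (ARI) in $\Sigma_3^p$.

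*Construction.* Deciding $\exists X\,\forall Y\,\exists Z\ \varphi$ for a formula $\varphi$ in conjunctive normal form is $\Sigma_3^p$-complete. Without the block $X$, it is $\Pi_2^p$-complete [13, 14]. We may assume that $X=(X_1,\dots,X_N)$ and $Y=(Y_1,\dots,Y_N)$, and that no clause contains complementary literals. By adding a new universal variable to every clause, we may also assume that $\varphi$ is satisfied whenever all $Y_r$ are true.

Apply Lemma 8 to the clauses of $\varphi$ together with the unit clauses $X_r,\neg X_r,Y_r,\neg Y_r$ for all $r$. Denote the vertices of these unit clauses by $x_r,\bar x_r,y_r,\bar y_r$, and call them *literal items*. All other vertices of $G$ are *core items*. Add items $p_0,\dots,p_N$ and $p'_0,\dots,p'_N$, the arc $p_N\to h$, and two *chains* with the arcs
$$p_{r-1}\to u\to p_r\quad(u\in\{y_r,\bar y_r\}),\qquad p'_{r-1}\to u\to p'_r\quad(u\in\{x_r,\bar x_r\})$$
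for $r=1,\dots,N$.

Let $n$ be the total number of items. Put $m=2$, $b=n$, $T=(2N+1)n$ and $a=(2N+1)T$. The weights are as follows.

| Item | Weight |
|---|---|
| $y_r$ | in $[1-\frac1{2N},\,2]$ |
| $p_N,\ p'_N$ | $2N/a$ |
| $h$ | $2NT$ |
| other core items | $2N+1$ |
| all remaining items | $1$ |

Multiplying all weights by $2Na$ makes them polynomially bounded integers. We record three facts about the unscaled weights.

1. The total weight is at most $2NT+T=a$. So an item of weight at least 1 is never overloaded.
2. The items $p_N$ and $p'_N$ have capacity $2N$. They are overloaded if a core item lies above them.
3. Item $y_r$ always has capacity at least $a/2\ge2N$. At its lower bound its capacity is $(2N-\frac1{2N})T<2NT$, so it is then overloaded anywhere below $h$.

*If the quantified formula is true, the optimal value is zero.* Take a suitable assignment of $X$. The second stack follows the chain from $p'_0$ to $p'_N$ through the items of the false $X$-literals. The load on $p'_N$ is $2N$, so nothing in this stack is overloaded. All other items go to the first stack.

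Given a scenario, let $Y_r$ be true if and only if $w_{y_r}\ge1$. Start the first stack with the chain from $p_0$ to $p_N$ through the items of the false $Y$-literals. These have weight at most 1, so all loads in the chain are at most $2N$ and none of its items is overloaded.

The remaining items form the graph $G$ with the vertices of the false literals deleted. Since some $Z$ satisfies $\varphi$, this graph has a Hamiltonian path, which must start at $h$. Place this path below $p_N$. All of its items have weight at least 1, so none is overloaded.

*If the optimal value is zero, the quantified formula is true.* Fix an assignment to stacks of value zero. The items $p_0$ and $p'_0$ have no incoming arcs, so they are the top items of the two stacks.

Consider orders without violation. By fact 2, only non-core items lie above $p_N$ and $p'_N$. The only arcs between non-core items are those of the two chains, which are disjoint. Moreover, $p'_N$ has no outgoing arc. Hence one stack is a path along the chain from $p'_0$ to $p'_N$, and the other begins with a path along the chain from $p_0$ to $p_N$, followed by $h$.

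The stack of $p'_0$ contains exactly one of $x_r,\bar x_r$ for each $r$. Define $X$ by declaring these literals false. This definition does not depend on the scenario.

Now take any assignment of $Y$. Set $w_{y_r}=2$ if $Y_r$ is true and $w_{y_r}=1-\frac1{2N}$ otherwise. In an order without violation, exactly one of $y_r,\bar y_r$ lies above $p_N$. If $Y_r$ is false, this item is $y_r$ by fact 3. If $Y_r$ is true, it is $\bar y_r$, because otherwise the load on $p_N$ would be at least
$$N+2+(N-1)\Bigl(1-\frac1{2N}\Bigr)>2N.$$
The items below $p_N$ thus form a Hamiltonian path in $G$ with the vertices of all false literals deleted. By Lemma 8, some $Z$ satisfies $\varphi$ together with $X$ and $Y$. This proves (b).

For (a), omit the block $X$, its literal items and the chain $p'_0,\dots,p'_N$, and let $C$ contain all items. The same arguments show that $v(C)=0$ if and only if $\forall Y\,\exists Z\ \varphi$. The set $C$ is stackable because $\varphi$ is satisfied when all $Y_r$ are true. □

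Since $\eta=0$, Theorem 9 also holds for hard payload constraints. It further shows that, unless the polynomial hierarchy collapses to NP, no MIP for (ARI) with arbitrary stacking constraints and arbitrary $a$ can be constructed in polynomial time.

## 6. Conclusions

For transitive stacking constraints, a heaviest worst case of an adjustable stack has no crossing items and at most $\lceil a\rceil$ lowered plateaus. This gives a polynomial evaluation algorithm for every payload factor, which can replace the inner loop of the algorithms in [6]. For fixed $a$, it also gives a single MIP for the whole problem.

When $a$ is part of the input, the freedom to reorder can make the problem easier or harder. For one unconstrained stack, the strict problem is NP-hard and the adjustable problem is polynomial. With arbitrary stacking constraints and two stacks, the adjustable problem is complete for the third level of the polynomial hierarchy.

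Our reductions use large payload factors, and we do not know whether Theorems 1 and 9 hold for a fixed $a$. We have also not tested the algorithms computationally. The instances in [6] use random stacking matrices, which are generally not transitive, so a comparison would require new test data.

## Appendix A. Proof of Lemma 8

Let there be $\nu$ variables and $L$ clauses. Create hubs $h=h_0,h_1,\dots,h_\nu$ and clause vertices $c_1,\dots,c_L$. For variable $i$, create a row of vertices $u_{i,0},\dots,u_{i,3L+2}$, with arcs in both directions between consecutive vertices. Add arcs from $h_{i-1}$ to both ends of this row, and from both ends to $h_i$.

If variable $i$ occurs positively in clause $k$, add the detour
$$u_{i,3k-1}\to c_k\to u_{i,3k}.$$
If it occurs negatively, add the reverse detour. The vertices $u_{i,3k+1}$ with $0\le k\le L$ are called *separators*. Each has exactly two neighbours. Now delete any set of clause vertices.

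Suppose that the remaining clauses have a satisfying assignment. Traverse the rows in turn, in increasing direction for true variables and in decreasing direction for false ones. Visit each remaining clause vertex by the detour of one of its true literals. This gives a Hamiltonian path.

Conversely, every Hamiltonian path runs from $h_0$ to $h_\nu$, so each row vertex has two neighbours on the path. Suppose that the path enters $c_k$ from a vertex $u$, and let $u'$ be the other row vertex of that detour. The separator next to $u$ must use both of its neighbours. Hence the path neighbours of $u$ are this separator and $c_k$, and $u'$ is not one of them. The only other neighbours of $u'$ are $c_k$ and its own separator, so the path continues from $c_k$ to $u'$.

Every remaining clause vertex is therefore visited by a complete detour. Replacing each detour by the corresponding row arc gives a Hamiltonian path on the hubs and rows alone. In that graph each inner row vertex has only two neighbours, so every row is traversed in one direction. These directions define a truth assignment, and the detours show that it satisfies all remaining clauses. □
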